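# A short proof of convergence of the hybrid proximal linearized algorithm for strongly convex split DC programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chuang and Yang studied a hybrid proximal linearized algorithm for solvable split DC programs in which the first DC components are $\rho$-strongly convex and the second have $L$-Lipschitz gradients, with $\rho>L$. Under conditions on the step sizes, their main theorem asserts convergence in finite-dimensional real Hilbert spaces and weak convergence in infinite-dimensional ones. We give one short proof of both cases, by showing that the correction step of the algorithm never increases the distance to the solution. No compactness or weak convergence argument is needed. Under their hypotheses, the proof gives convergence in norm at a linear rate.

**MSC:** 47H09; 49J53; 49M37

**Keywords:** DC function; Split DC program; Firmly nonexpansive mapping; Linear convergence

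## 1 Introduction

Let $g$ and $h$ be real-valued, lower semicontinuous convex functions on a real Hilbert space $H$. The DC program is the problem

$$\text{(DCP)}\quad \text{Find } \bar x\in\arg\min_{x\in H}\{g(x)-h(x)\}.$$

Proximal methods for (DCP) in Euclidean spaces were given in 2003 by Sun, Sampaio, and Candido [1] and in 2016 by Souza, Oliveira, and Soubeyran [2]. When $h$ is differentiable, a step of either method applies the mapping

$$T^{g,h}_\beta x:=\arg\min_{u\in H}\Big\{g(u)+\frac1{2\beta}\|u-x\|^2-\langle\nabla h(x),u-x\rangle\Big\},\qquad\beta>0.\tag{1.1}$$

Chuang's split version of (DCP) involves two DC functions $f_i=g_i-h_i$ on real Hilbert spaces $H_i$, $i=1,2$, and a nonzero bounded linear operator $A:H_1\to H_2$:

$$\text{(SDCP)}\quad\text{Find }\bar x\in\arg\min_{x\in H_1}f_1(x)\ \text{ with }\ A\bar x\in\arg\min_{y\in H_2}f_2(y).$$

Chuang and Chen [3] proved a linear convergence theorem for the split proximal linearized algorithm for this problem. That algorithm consists of the first three lines below, followed by $x_{n+1}:=w_n$. In 2018, Chuang and Yang [4] proposed a version with a correction step.

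**Algorithm 1.1** (Hybrid proximal linearized algorithm [4, Algorithm 3.1]) Write $T_n:=T^{g_1,h_1}_{\beta_n}$ and $U_n:=T^{g_2,h_2}_{\beta_n}$. Starting from any $x_1\in H_1$, compute

$$\begin{cases}
y_n:=U_nAx_n,\\
z_n:=x_n-r_nA^*(Ax_n-y_n),\\
w_n:=T_nz_n,\quad\text{and stop if }w_n=x_n,\\
\widehat y_n:=U_nAw_n,\\
\widehat z_n:=w_n-r_nA^*(Aw_n-\widehat y_n),\\
D_n:=z_n-\widehat z_n,\\
\alpha_n:=\langle x_n-w_n,D_n\rangle/\|D_n\|^2,\\
\widehat x_n:=x_n-\alpha_nD_n,\\
x_{n+1}:=T_n\widehat x_n.
\end{cases}$$

They assume that each $g_i$ is $\rho$-strongly convex, each $\nabla h_i$ is $L$-Lipschitz, $\rho>L>0$, and the set

$$\Omega_{\rm SDCP}:=\{x\in H_1:\nabla h_1(x)\in\partial g_1(x),\ \nabla h_2(Ax)\in\partial g_2(Ax)\}$$

is nonempty. Their step sizes satisfy, for some $\delta\in(0,\frac12)$,

$$\begin{gathered}
0<\beta_n<\frac1{2\rho-L},\qquad\liminf_{n\to\infty}r_n>0,\\
0<r_n\|A\|^2<\min\left\{\frac{\sqrt[4]{1-2\delta}\,\sqrt{\beta_n(\rho-L)}}{\sqrt{2+2\beta_nL}},\ \frac{\sqrt\delta}{2+\beta_nL}\right\}.
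\end{gathered}\tag{1.2}$$

Their main result is that $\{x_n\}$ converges to the unique solution in finite dimensions [4, Theorem 3.1], and converges weakly to it in infinite dimensions if $\liminf_n\beta_n>0$ [4, Theorem 4.1].

The only earlier argument we know for this result is the one in [4]. It bounds $\alpha_n$ from both sides, balances a possible expansion in the correction step against the contraction of $T_n$, and shows that four residuals tend to zero. It then identifies cluster points. In infinite dimensions this also requires a comparison of proximal mappings with different parameters, the demiclosedness principle, and Opial's condition.

In this paper, we show that under these hypotheses the correction step causes no expansion. This follows from the two inequalities

$$\alpha_n\ge1\qquad\text{and}\qquad2\langle w_n-\bar x,D_n\rangle\ge-\|D_n\|^2,\tag{1.3}$$

where $\bar x$ is the solution. Since $T_n$ is a contraction, linear convergence in norm is then immediate in every dimension.

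The tools are known, and our contribution is to obtain (1.3) from them. The estimates for (1.1) in Lemma 2.2 are essentially those of [4, Lemma 4.5 and (3.7)]. Lemma 2.3 is the usual averaged-operator computation for split problems, as in Byrne [5] and Moudafi [6]; see also [7]. We prove both lemmas in full. The correction step has the form used in the projection and contraction methods of He [8] and of Solodov and Tseng [9], and we expand $\|\widehat x_n-\bar x\|^2$ in the way customary for those methods, as does [4, (3.21)]. A separation inequality with a quadratic error term, like the second one in (1.3), appears for a different algorithm in Giselsson [10].

## 2 Preliminaries

Throughout, $H$ denotes a real Hilbert space of any dimension. Expanding the squares shows that

$$2\langle x-y,u-v\rangle=\|x-v\|^2+\|y-u\|^2-\|x-u\|^2-\|y-v\|^2.\tag{2.1}$$

**Definition 2.1** A function $g:H\to\mathbb R$ is *$\rho$-strongly convex* if $g-\frac\rho2\|\cdot\|^2$ is convex. Its *subdifferential* $\partial g(x)$ is the set of $\xi\in H$ such that $g(u)\ge g(x)+\langle\xi,u-x\rangle$ for all $u\in H$.

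**Definition 2.2** A mapping $S:H\to H$ is *nonexpansive* if it is $1$-Lipschitz. It is *firmly nonexpansive* if $\|Sx-Sy\|^2\le\langle x-y,Sx-Sy\rangle$ for all $x,y\in H$.

By the Cauchy–Schwarz inequality, firmly nonexpansive mappings are nonexpansive. The main proof quotes only the following textbook facts.

**Lemma 2.1** (see [11]) *Let $g:H\to\mathbb R$ be lower semicontinuous and $\rho$-strongly convex, and let $h:H\to\mathbb R$ be Fréchet differentiable with $L$-Lipschitz gradient. For $x,u\in H$ and $\beta>0$:*

(i) *$g(u)\ge g(x)+\langle\xi,u-x\rangle+\frac\rho2\|u-x\|^2$ for $\xi\in\partial g(x)$. Hence $\langle\eta-\xi,u-x\rangle\ge\rho\|u-x\|^2$ if also $\eta\in\partial g(u)$.*

(ii) *$h(u)\le h(x)+\langle\nabla h(x),u-x\rangle+\frac L2\|u-x\|^2$.*

(iii) *The function $g+\frac1{2\beta}\|\cdot-x\|^2$ has exactly one minimizer $p$, which is characterized by $x-p\in\beta\,\partial g(p)$.*

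**Lemma 2.2** *Let $g,h$ be as in Lemma 2.1 with $\rho>L>0$, let $0<\beta\le1/L$, and put $T:=T^{g,h}_\beta$. Then $Tx=x$ if and only if $\nabla h(x)\in\partial g(x)$. Moreover, for all $x,y\in H$,*

$$\|Tx-Ty\|\le\frac{1+\beta L}{1+\beta\rho}\|x-y\|,\tag{2.2}$$

$$\|Tx-Ty\|^2\le\|x-y\|^2-\tfrac12\|(x-Tx)-(y-Ty)\|^2.\tag{2.3}$$

*Proof* Complete the square in (1.1) and apply Lemma 2.1(iii) at $x+\beta\nabla h(x)$. This characterizes $Tx$ by

$$x-Tx+\beta\nabla h(x)\in\beta\,\partial g(Tx),$$

which gives the first claim. With $a:=x-y$ and $b:=Tx-Ty$, Lemma 2.1(i) and the Lipschitz bound on $\nabla h$ yield

$$\beta\rho\|b\|^2\le\langle a-b,b\rangle+\beta L\|a\|\|b\|.\tag{2.4}$$

Thus $(1+\beta\rho)\|b\|^2\le(1+\beta L)\|a\|\|b\|$, which gives (2.2). By (2.4), $2\|a\|\|b\|\le\|a\|^2+\|b\|^2$, and $\rho>L$,

$$\|a-b\|^2=\|a\|^2-\|b\|^2-2\langle a-b,b\rangle\le(1+\beta L)\big(\|a\|^2-\|b\|^2\big).$$

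Since $1+\beta L\le2$, (2.3) follows. □

**Lemma 2.3** *Let $U:H_2\to H_2$ be nonexpansive, let $A:H_1\to H_2$ be bounded and linear, and let $r\ge0$ satisfy $2r\|A\|^2<1$. Then $S:=I-rA^*(I-U)A$ is firmly nonexpansive and injective.*

*Proof* Put $a:=x-y$, $k:=(I-U)Ax-(I-U)Ay$, and $e:=rA^*k$, so that $Sx-Sy=a-e$. Nonexpansiveness of $U$ gives $\|Aa-k\|\le\|Aa\|$, that is, $2\langle Aa,k\rangle\ge\|k\|^2$. Hence

$$\langle a,e\rangle\ge\frac r2\|k\|^2\ge r^2\|A\|^2\|k\|^2\ge\|e\|^2,$$

and so $\langle a,a-e\rangle\ge\|a-e\|^2$. If $e\ne0$, then the middle inequality is strict, so $a\ne e$. Therefore $Sx=Sy$ forces $a=e=0$. □

## 3 Main results in real Hilbert spaces

In this section, $H_1$ and $H_2$ have arbitrary dimensions, $A:H_1\to H_2$ is a nonzero bounded linear operator, and $\rho>L>0$. For $i=1,2$, the function $g_i:H_i\to\mathbb R$ is lower semicontinuous and $\rho$-strongly convex, and $h_i:H_i\to\mathbb R$ is convex and Fréchet differentiable with $L$-Lipschitz gradient. We suppose that $\Omega_{\rm SDCP}\ne\emptyset$ and fix $\bar x\in\Omega_{\rm SDCP}$.

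**Proposition 3.1** (cf. [4, Proposition 3.1]) *The point $\bar x$ is the unique solution of* (SDCP), *and $\Omega_{\rm SDCP}=\{\bar x\}$.*

*Proof* If $\nabla h_i(p)\in\partial g_i(p)$, then Lemma 2.1(i) and (ii) give $f_i(u)\ge f_i(p)+\frac{\rho-L}2\|u-p\|^2$ for all $u\in H_i$. So any $x\in\Omega_{\rm SDCP}$ is the unique minimizer of $f_1$, and $Ax$ minimizes $f_2$. □

**Theorem 3.1** *Under the assumptions of this section, let $0<\beta_n\le1/L$ and $0\le r_n<1/(2\|A\|^2)$ for all $n$. At step $n$, either Algorithm 1.1 stops and $x_n=\bar x$, or $x_{n+1}$ is well defined and*

$$\|x_{n+1}-\bar x\|\le q_n\|x_n-\bar x\|,\qquad q_n:=\frac{1+\beta_nL}{1+\beta_n\rho}<1.\tag{3.1}$$

*If the algorithm does not stop and $\sum_n\beta_n=\infty$, then $\|x_n-\bar x\|\to0$. If $\inf_n\beta_n>0$, then $\sup_nq_n<1$, so the convergence is linear.*

*Proof* Let $S_n:=I-r_nA^*(I-U_n)A$, so that

$$z_n=S_nx_n,\qquad w_n=T_nz_n,\qquad\widehat z_n=S_nw_n.$$

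By Lemma 2.2, $T_n\bar x=\bar x$ and $U_nA\bar x=A\bar x$, whence $S_n\bar x=\bar x$. By (2.2) and Lemma 2.3, $S_n$ is firmly nonexpansive and injective. In particular, $\|w_n-\bar x\|\le q_n\|x_n-\bar x\|$, so $w_n=x_n$ implies $x_n=\bar x$.

Suppose that $w_n\ne x_n$. Then $D_n=S_nx_n-S_nw_n\ne0$, and firm nonexpansiveness gives

$$\alpha_n\ge1.\tag{3.2}$$

Nonexpansiveness of $S_n$ and (2.3) give

$$\|\widehat z_n-\bar x\|^2\le\|w_n-\bar x\|^2\le\|z_n-\bar x\|^2-\tfrac12\|w_n-z_n\|^2.$$

Inserting this into (2.1), we obtain

$$\begin{aligned}
2\langle w_n-\bar x,D_n\rangle&=\|w_n-\widehat z_n\|^2+\|z_n-\bar x\|^2-\|w_n-z_n\|^2-\|\widehat z_n-\bar x\|^2\\
&\ge\|w_n-\widehat z_n\|^2-\tfrac12\|w_n-z_n\|^2\\
&\ge-\|D_n\|^2.
\end{aligned}\tag{3.3}$$

The last step is the inequality $\|u-v\|^2\le2\|u\|^2+2\|v\|^2$ with $u=w_n-\widehat z_n$ and $v=D_n$. Since $\langle x_n-w_n,D_n\rangle=\alpha_n\|D_n\|^2$, it follows from (3.2) and (3.3) that

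$$\begin{aligned}
\|\widehat x_n-\bar x\|^2&=\|x_n-\bar x\|^2-\alpha_n^2\|D_n\|^2-2\alpha_n\langle w_n-\bar x,D_n\rangle\\
&\le\|x_n-\bar x\|^2-\alpha_n(\alpha_n-1)\|D_n\|^2\\
&\le\|x_n-\bar x\|^2.
\end{aligned}$$

As $x_{n+1}=T_n\widehat x_n$, (2.2) now gives (3.1).

Finally, $\beta_n\le1/L$ implies $q_n\le1-c\beta_n\le\exp(-c\beta_n)$ with $c:=L(\rho-L)/(\rho+L)>0$. This proves the last two assertions. □

The following consequence contains Theorems 3.1 and 4.1 of [4].

**Corollary 3.1** *Under the assumptions of this section, let the step sizes satisfy* (1.2). *Then Algorithm 1.1 either stops at the unique solution $\bar x$ of* (SDCP) *or generates a sequence that converges to $\bar x$ in norm at a linear rate.*

*Proof* From (1.2) we get $\beta_n<1/(2\rho-L)<1/L$ and $r_n\|A\|^2<\sqrt\delta/2<1/2$. We also get $\beta_n(\rho-L)>2r_n^2\|A\|^4$. As $r_n>0$ and $\liminf_nr_n>0$, this gives $\inf_n\beta_n>0$. Apply Theorem 3.1 and Proposition 3.1. □

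*Remark 3.1* The proof has a geometric meaning. The point $\widehat x_n$ is the mirror image of $x_n$ in the hyperplane with normal $D_n$ through the midpoint $m_n:=(x_n+w_n)/2$. Together, (3.2) and (3.3) give $\langle m_n-\bar x,D_n\rangle\ge0$. Thus $\bar x$ lies in the same closed half-space as $\widehat x_n$, and the reflection cannot increase the distance to $\bar x$.

*Remark 3.2* We use no upper bound on $\alpha_n$, and this avoids a faulty step in [4]. Estimate (3.16) of that paper has the factor $\sqrt\delta$, but (3.19) uses it with the factor $\delta$. The resulting bound $\alpha_n^2\le1/(1-2\delta)$ in [4, (3.20)], on which [4, (3.28)] relies, can fail.

For example, take $H_1=H_2=\mathbb R$, $A=I$, $g_i(x)=x^2$, $h_i=0$, $\rho=2$, $L=1$, and $x_1\ne0$. The values $\beta_n=\frac14$, $r_n=\frac1{25}$, and $\delta=\frac1{100}$ satisfy (1.2). Here $T_n=U_n=\frac23I$ and $S_n=\frac{74}{75}I$, so

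$$\alpha_n^2=\Big(\frac{75}{74}\Big)^2>\frac{50}{49}=\frac1{1-2\delta}.$$

By Corollary 3.1, the statements of [4, Theorems 3.1 and 4.1] are nevertheless correct.

## 4 Application to DC program

Let $H\neq\{0\}$ be a real Hilbert space and let $\rho>L>0$. Suppose that $g:H\to\mathbb R$ is lower semicontinuous and $\rho$-strongly convex, and that $h:H\to\mathbb R$ is convex and Fréchet differentiable with $L$-Lipschitz gradient.

**Algorithm 4.1** ([4, Algorithm 5.1]) Run Algorithm 1.1 with $H_1=H_2=H$, $A=I$, $g_1=g_2=g$, and $h_1=h_2=h$.

The next result strengthens [4, Theorem 5.1].

**Theorem 4.1** *Under the assumptions of this section,* (DCP) *has a unique solution $\bar x$. If $0<\beta_n\le1/L$, $\sum_n\beta_n=\infty$, and $0\le r_n<\frac12$, then Algorithm 4.1 either stops at $\bar x$ or generates a sequence that satisfies* (3.1) *and converges to $\bar x$ in norm. The convergence is linear if $\inf_n\beta_n>0$.*

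*Proof* By Lemma 2.2 and Banach's fixed point theorem, the contraction $T^{g,h}_{1/L}$ has a fixed point $\bar x$, and $\nabla h(\bar x)\in\partial g(\bar x)$. Hence $\Omega_{\rm SDCP}\ne\emptyset$ for these data, and Proposition 3.1 and Theorem 3.1 apply. □

## References

1. Sun, W., Sampaio, R.J.B., Candido, M.A.B.: Proximal point algorithm for minimization of DC functions. J. Comput. Math. **21**, 451–462 (2003)
2. Souza, J.C.O., Oliveira, P.R., Soubeyran, A.: Global convergence of a proximal linearized algorithm for difference of convex functions. Optim. Lett. **10**, 1529–1539 (2016)
3. Chuang, C.S., Chen, C.M.: Split proximal linearized algorithm and convergence theorems for the split DC program. J. Inequal. Appl. **2019** (2019). doi:10.1186/s13660-019-2084-9
4. Chuang, C.S., Yang, P.J.: Hybrid proximal linearized algorithm for the split DC program in infinite-dimensional real Hilbert spaces. J. Inequal. Appl. **2018**, 250 (2018)
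5. Byrne, C.: A unified treatment of some iterative algorithms in signal processing and image reconstruction. Inverse Probl. **20**, 103–120 (2004)
6. Moudafi, A.: Split monotone variational inclusions. J. Optim. Theory Appl. **150**, 275–283 (2011)
7. Byrne, C., Censor, Y., Gibali, A., Reich, S.: The split common null point problem. J. Nonlinear Convex Anal. **13**, 759–775 (2012). arXiv:1108.5953
8. He, B.S.: A class of projection and contraction methods for monotone variational inequalities. Appl. Math. Optim. **35**, 69–76 (1997)
9. Solodov, M.V., Tseng, P.: Modified projection-type methods for monotone variational inequalities. SIAM J. Control Optim. **34**, 1814–1830 (1996)
10. Giselsson, P.: Nonlinear forward-backward splitting with projection correction. SIAM J. Optim. **31**, 2199–2226 (2021). arXiv:1908.07449
11. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces. Springer (2011)
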